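# The exact asymptotic Chvátal rank of big-M formulations is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that no algorithm can determine exactly the leading term of the effect of many rounds of Chvátal–Gomory (CG) cuts. We consider polytopes $P_M$ in which a positive integer $M$ scales the ranges of all but two variables, as in a big-$M$ formulation. In one fixed (large) dimension, we construct a class of such formulations whose Chvátal rank is $\rho M+O(1)$ with $\rho$ rational, and we prove that it is undecidable whether $\rho$ equals a certain fixed integer. The same is true for the leading coefficient of the objective bound reached after a number of rounds proportional to $M$. Yet all formulations in the class have the same integer hull, which a single split disjunction recovers. The proof shows that the successive closures follow a piecewise linear dynamical system to within an additive constant, and that this system can carry out an unbounded computation in finite time. Each individual rank remains computable, and $\rho$ can be approximated to any accuracy. Two numerical examples illustrate the construction.

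## 1. Introduction

In this paper, we ask how far the outcome of repeated Chvátal–Gomory (CG) rounding can be written down without performing the repetitions. Glover and Sherali [14] achieved this for their *CG-tier cuts*. They round a source row $p$ times, lowering a scaling parameter $d$ by one at each step, and find that a coefficient $a$ becomes $a-p\lceil a/d\rceil+(p-r)^+$ for an explicit integer $r$. The whole recursion thus collapses to a piecewise linear function of $p$ with one breakpoint. Similarly, the classical triangle with vertices $(0,0)$, $(1,0)$ and $(1/2,M)$ loses half a unit of height per round, and so has Chvátal rank $2M$ (see [6, 16]). One may hope for comparable formulas when every round admits all CG cuts of a general system, at least if lower-order terms are ignored.

We prove that there is no effective way to obtain such formulas. Let
$$P_M=\{(y,x):\ 0\le y_1\le 1,\ \ 0\le y_2\le 10,\ \ Ax=Mb,\ \ -MB_0\le x_i\le Mf_i(y)\ \text{ for all } i\},$$
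where all variables are to be integer and each $f_i$ is a minimum of at most eight rational affine functions. We fix $A$, $b$ and $B_0$, and exhibit a class of functions $f_i$ for which $P_M$ has rank $\rho M+O(1)$, with $\rho$ rational and an absolute error constant. Every member of the class therefore has a formula as simple as that of the triangle. However, finding the fraction $\rho$ would solve the halting problem (Theorem 1). The result concerns the exact value of $\rho$, and the fixed dimension is large.

Earlier negative results that we know of concern the running time of decidable problems. Eisenbrand [12] proved that separation over the first closure is NP-hard, and recognizing polytopes of rank at most one is also NP-hard (see Cornuéjols et al. [9]). Del Pia [11] recently showed that 0–1 programming over polytopes of rank one is as hard as certain lattice problems. On the positive side, Bockmayr and Eisenbrand [3] compute the first closure in polynomial time in fixed dimension. Cook et al. [8] bound the rank in terms of the constraint matrix alone, so the rank stays bounded if $M$ multiplies only the right-hand side. In our systems, $M$ also multiplies two columns. Polynomial bounds are known for the Chvátal rank in the unit cube [10] and for the split rank in general [2].

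Families depending on one parameter are ordinarily very well behaved. Calegari and Walker [5] showed that the vertices of the integer hull of a linearly growing polytope are eventually quasi-polynomial in the parameter, and Bogart et al. [4] proved quasi-polynomial behavior throughout one-parameter Presburger arithmetic. To our knowledge, no undecidability result has been given for CG closures of rational polytopes.

Our proof borrows several ideas. Protecting half-integral points against cuts goes back to Chvátal [6] and Chvátal et al. [7]. The elements of our dynamical system are play operators in the sense of Krasnosel'skii and Pokrovskii [15], and the source of undecidability is the theorem of Siegelmann and Sontag [17] on saturated linear iterations. Asarin and Maler [1] fit infinitely many computational steps into finite time, and Gamarnik and Katz [13] proved undecidability for a different class of reflected linear motions. Our contribution is to identify a motion that CG closures actually follow, and to show that this restricted, monotone motion can compute.

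We proceed as follows. Section 2 derives the dynamical system and relates it to the closures. Section 3 builds a clock and a memory within this system and proves the main theorem. Section 4 works through two examples, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Derivation of the closure dynamics

A *CG cut* for a rational polytope $Q$ is an inequality $f\le 0$, where $f$ is an affine function with integer coefficients and integer constant term such that $f<1$ on $Q$. Adding all CG cuts gives the *closure* $Q'$, and $t$ such rounds give $Q^{(t)}$. Each closure is a computable rational polytope, and some $Q^{(t)}$ equals the integer hull [6, 16]. The least such $t$ is the *rank* of $Q$. The rank of a valid inequality is the least $t$ for which it holds on $Q^{(t)}$.

We begin with a single variable $\xi$ over the rectangle $[0,1]\times[0,10]$. A *profile* is a concave function $\varphi$ on $[0,20]$ that is linear between consecutive integers and vanishes at $0$ and $20$. It is *integral* if its values at the integers are integers. The *roof* $R(\varphi)$ consists of the points $(y_1,y_2,\xi)$ on or below the convex hull of

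- the four *corners* $(y_1,y_2,0)$ with $y_1\in\{0,1\}$ and $y_2\in\{0,10\}$, and
- the *peaks* $(1/2,\ j/2,\ \varphi(j)/2)$ for $j=0,\dots,20$.

A section of the roof at fixed $y_1$ is a Minkowski combination of the sections at $y_1=0$ and $y_1=1/2$. Hence, over the rectangle, $R(\varphi)$ is described by
$$2\xi\le \ell(2y_2)\pm\ell_*\,(2y_1-1),\qquad \ell_*=\min\{\ell(0),\ell(20)\},\tag{1}$$
where both signs are taken and $\ell$ ranges over the affine pieces of $\varphi$ and the constant function $\max\varphi$.

**Lemma 1.** *Let $\varphi$ and $\psi$ be integral profiles with $\psi\ge\varphi-2$, and suppose that the set $J$ of integers at which equality holds contains no two consecutive integers. Let $Q$ be a rational polytope whose projection onto three of its coordinates $(y_1,y_2,\xi)$ lies in $R(\varphi)$ and contains no peak with $j\in J$. Then the projection of $Q'$ lies in $R(\psi)$.*

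**Proof.** Write an inequality (1) for $\psi$ as $f\le0$, where $f=\xi-\frac12[\ell(2y_2)\pm\ell_*(2y_1-1)]$. This function has integer coefficients and constant term, because $\ell(0)\equiv\ell(20)\pmod 2$. It is nonpositive at the corners, and at the $j$th peak of $R(\varphi)$ it equals $(\varphi(j)-\ell(j))/2\le 1$. Equality requires $j\in J$. Since $\varphi-\ell$ is concave, its maximizers form an interval, so equality holds for at most one integer $j$. Thus $f<1$ on $R(\varphi)$ except possibly at one peak, which $Q$ avoids. Hence $f\le0$ is a CG cut. $\square$

Let $\chi$ be the profile equal to $1$ on $[1,19]$. By Lemma 1, one round takes $R(k\chi)$ into $R((k-1)\chi)$ for every integer $k\ge1$.

Next, we couple several variables. Let $\tau\ge0$ denote time, and put $\theta=(1-\tau)^+$. A *link* with *head* $i$ is a formal inequality
$$x_i\le\sum_k\lambda_kx_k+\sigma\theta+\beta\tag{2}$$
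with rational data $\lambda_k\ge0$, $\sigma>0$ and $\beta\ge0$. A finite set of links is *admissible* if there are numbers $\omega_k>0$ such that every link satisfies
$$\sum_k\lambda_k\omega_k<\omega_i,\qquad\text{and}\qquad \lambda_k\le\sigma\ \text{ for all }k.\tag{3}$$

We shall follow two heights for each variable, at the *stations* $j=9$ and $j=10$. Write $j'=19-j$, $\mu_9=9/10$ and $\mu_{10}=10/11$. A *trajectory* is a family of Lipschitz functions $g_i(j,\tau)$ whose *speeds* $-\partial g_i/\partial\tau$ lie in $[0,10/9]$, and which satisfy the following conditions at both stations.

- **(T1)** $g_i(j,\tau)\ge\mu_j\,g_i(j',\tau)$.
- **(T2)** Every link holds when $x_k=g_k(j,\tau)$ for all $k$.
- **(T3)** For almost all $\tau$, if the speed of $g_i(j,\cdot)$ exceeds one, then some link with head $i$ is tight at station $j$. If this speed is below one, then (T1) is tight for $i$ and $j$.

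Thus a height descends at unit speed unless a link drives it down or the other station holds it up. We extend $g_i(\cdot,\tau)$ linearly over $[0,9]$, $[9,10]$ and $[10,20]$, with value zero at both ends. Condition (T1) says precisely that the result is a profile. At all integers other than $9$ and $10$, the speed is at most one.

To turn these data into a polytope, let $N$ be a common denominator of all the link data. For each link, introduce a *block* of $N\sigma$ new variables together with the equation
$$s_1+\dots+s_{N\sigma}=N\Big(x_i-\sum_k\lambda_kx_k-\frac{M\beta}{2}\Big).\tag{4}$$
Define $P_M$ by these equations and, for every $x_i$ and every block variable $s$, the bounds
$$(y,x_i)\in R\big(Mg_i(\cdot,0)\big),\qquad (y,s)\in R(M\chi),\qquad 2x_i\ge-BM,\qquad 2s\ge -BM.\tag{5}$$
This definition uses only the initial values of the trajectory. The polytope $P_M$ arises from $P_1$ by multiplying all coordinates except $y$ by $M$.

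The central result of this section is that round $t$ corresponds to time $\tau=t/M$.

**Proposition 1.** *For every admissible set of links there are positive integers $B$ and $K$ with the following property. Let a trajectory have rational initial values not exceeding $2$, and let $M$ be a positive multiple of $K$. Then:*

(i) *The integer hull of $P_M$ is the convex hull of its faces $y_1=0$ and $y_1=1$, and does not depend on the trajectory.*

(ii) *For all $i$ and $0\le t\le M$, the maximum of $2x_i$ over $P_M^{(t)}$ is $M\max_j g_i(j,t/M)+O(1)$.*

(iii) *Suppose that $x_0$ appears on the right of no link, that $g_i(\cdot,1)=0$ for $i\ne0$, and that for some $\rho\ge3/2$ we have $g_0(10,\tau)=(\rho-\tau)^+$ for all $\tau\ge1$. Then both $P_M$ and the inequality $x_0\le0$ have rank $\rho M+O(1)$.*

*The constants in $O(1)$ depend only on the links.*

**Proof.** The proof is given in the appendix.

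## 3. The determination of the growth rate

We now show that trajectories can compute. It is convenient to work with small deviations from unit speed and to use $\theta$ as the independent variable. Time runs forward as $\theta$ decreases from $1$ to $0$, and words such as *rises* and *falls* always refer to forward time.

A *form* is a function $F(e,\theta)=\sum_k\lambda_ke_k+b\theta$ with rational coefficients, where $\lambda_k\ge0$ and $\Lambda=\sum_k\lambda_k\le3/4$. A *network* consists of finitely many variables $e_i$, each having a nonempty finite set of *floor* forms and a nonempty finite set of *ceiling* forms. Some variables are marked as *alarms*. Given functions $e_i(\theta)$, let $L_i(\theta)$ be the largest value of a floor form of $e_i$, and let $U_i(\theta)$ be the *largest* value of a ceiling form.

A *run with clearance* $\nu>0$ is a family of 1-Lipschitz functions $e_i$ on $[0,1]$, with $e_i(0)=0$, such that:

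- **(R1)** $L_i\le e_i\le U_i$.
- **(R2)** At almost every time, $e_i$ rises only if $e_i=L_i$, and falls only if $e_i=U_i$.
- **(R3)** Every floor form $F$ of $e_i$ satisfies $F(U(\theta),\theta)\le U_i(\theta)-\nu\theta$, where $U=(U_k)$.

The *alarm level* $E$ of a run is the maximum of zero and all values taken by the alarms.

**Proposition 2.** *For every network and rational $\nu>0$, there are an admissible set of links and a rational $\varepsilon>0$ with the following property. Every run with clearance $\nu$ yields a trajectory satisfying the hypotheses of Proposition 1(iii) with*
$$\rho=2-\varepsilon E/2.$$
*Its initial values do not exceed $2$, and they are rational and computable from $e(1)$ whenever $e(1)$ is rational.*

**Proof.** Introduce a variable $x_i$ for each $e_i$, a variable $w_H$ for each ceiling form $H$ of each $e_i$, and two further variables $a$ and $x_0$. Let $E(\theta)$ be the maximum of zero and all alarm values on $[\theta,1]$. For $\tau\le1$, assign the following heights.

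| Variable | Station 10 | Station 9 |
|---|---|---|
| $a$ | $\theta$ | $1.1\,\theta$ |
| $x_i$ | $\theta-\varepsilon e_i$ | $1.1(\theta-\varepsilon U_i)$ |
| $w_H$ | $1.05\,\theta-1.25\,\varepsilon H(e,\theta)$ | $0.9$ times the height at station 10 |
| $x_0$ | $1+\theta-\varepsilon E(\theta)/2$ | $0.9$ times the height at station 10 |

For $\tau\ge1$, give $x_0$ the heights $(\rho-\tau)^+$ and $0.9(\rho-\tau)^+$, and let all other heights be zero. The links are as follows, where $\lambda_k$, $\Lambda$ and $b$ belong to the form concerned:
$$
\begin{aligned}
a&\le1.1\,\theta, &&&&\text{(6a)}\\
x_i&\le\textstyle\sum_k\lambda_kx_k+(1-\Lambda-\varepsilon b-\varepsilon\nu)\,a+\varepsilon\nu\theta &&\text{for each floor }F\text{ of }e_i,&&\text{(6b)}\\
w_H&\le1.25\textstyle\sum_k\lambda_kx_k+(1.05-1.25\Lambda-1.25\varepsilon b)\,\theta &&\text{for each ceiling }H,&&\text{(6c)}\\
x_i&\le\tfrac{44}{45}\,w_H+0.176\,\theta &&\text{for each ceiling }H\text{ of }e_i,&&\text{(6d)}\\
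x_0&\le\tfrac12x_i+\tfrac12\theta+1 &&\text{for each alarm }e_i.&&\text{(6e)}
\end{aligned}
$$
Choose $\varepsilon\le1$ small, depending only on the network and $\nu$. Then the coefficients of $a$ and $\theta$ in these links are positive, and every speed is within $0.01$ of its value for $\varepsilon=0$. In particular, each $x_i$ with $i\neq0$ is at least as high at station 9 as at station 10. Condition (T1) follows from the table and $e_i\le U_i$.

We check (T2) link by link for $\tau\le1$; it then persists for $\tau\ge1$. Link (6a) holds, and is tight at station 9. The right side of (6b) at station 10 is $\theta-\varepsilon F(e,\theta)$, so the link holds there by (R1). At station 9 its right side is $1.1(\theta-\varepsilon F(U,\theta))-0.1\varepsilon\nu\theta$, which is at least $1.1(\theta-\varepsilon U_i)$ by (R3).

Link (6c) is tight at station 10, and (6e) holds there by the definition of $E(\theta)$. On passing to station 9, the left sides of these two links do not increase and their right sides do not decrease. The right side of (6d) at station 9 is $1.1(\theta-\varepsilon H(e,\theta))$. Hence (6d) holds there, with equality for a form $H$ attaining $U_i$. On passing to station 10, its left side does not increase and its right side does not decrease.

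For (T3), consider first $x_i$ at station 10. Its speed exceeds one only when $e_i$ rises, in which case some link (6b) is tight. Its speed is below one only when $e_i$ falls, in which case $e_i=U_i$ and (T1) is tight. The heights of $a$ and $x_i$ at station 9, and of $w_H$ at station 10, have speeds above one and always lie on tight links. The heights of $w_H$ and $x_0$ at station 9 have speeds below one and make (T1) tight. At station 10, $a$ has unit speed, and so has $x_0$ except when $E(\theta)$ rises, in which case a link (6e) is tight. A vanishing profile makes (T1) tight.

Finally, the first condition in (3) holds with $\omega=1/10$ for $a$ and $\omega=1$ for all other variables. To obtain the second, replace every variable except $x_0$ by a large number of copies having the same heights and the same links, and use the average of the copies on each right side. This makes each weight $\lambda_k$ as small as desired and preserves everything else. $\square$

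In the absence of any input, a network must produce its own timing. The following ring does so. Fix $m\ge3$, and put
$$h=\frac{1-(3/4)^m}{1+(3/4)^m},\qquad h'=\frac{3h-1}{4},\qquad\gamma=\frac{h'}{h}\in\Big(0,\frac12\Big).$$
The *clock* has variables $q_k$, indexed modulo $2m$. The variable $q_k$ has the single floor $(3q_{k-1}-\theta)/4$ and the single ceiling $(3q_{k-1}+\theta)/4$. For $n\ge1$, *tick* $n$ is the interval $\gamma^n\le\theta\le\gamma^{n-1}$.

**Lemma 2.** *The clock has a run with clearance $1/8$ that is given on tick $n$ by*
$$q_{n+k}=-q_{n+m+k}=(3/4)^k\,(h\gamma^n+\theta)-\theta,\qquad 0\le k<m.\tag{7}$$

**Proof.** The identities $\frac34(h+1)=h'+1$ and $(3/4)^m(h+1)-1=-h$ show that the formulas for ticks $n$ and $n+1$ agree at $\theta=\gamma^n$. All slopes are at most one in absolute value, and all values tend to zero with $\theta$.

On tick $n$, each $q_{n+k}$ with $1\le k<m$ rises along its floor, and by symmetry $q_{n+m+k}$ falls along its ceiling. The variable $q_n$ is constant, and $q_n/\theta$ goes from $h'$ to $h$. Its ceiling is $\theta-(3/4)^m(q_n+\theta)$, and its floor is lower by $\theta/2$. Thus (R1) for $q_n$ is exactly $h'\theta\le q_n\le h\theta$. The variable $q_{n+m}$ is symmetric.

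For (R3), we have $U_{k-1}\le q_{k-1}+\theta/2$, and hence $(3U_{k-1}-\theta)/4\le U_k-\theta/8$. $\square$

By (7), the ratio $q_k/\theta$ rises from $-h$ to $h$ during the $m$ ticks ending with tick $k$, falls back during the next $m$ ticks, and repeats with period $2m$.

A variable that remains constant while $\theta$ shrinks is amplified relative to $\theta$, and its floor and ceiling then clip it. This gives one step of the iteration
$$z(k+1)=\operatorname{sat}\big(Wz(k)+c\big),\tag{8}$$
where $\operatorname{sat}$ clips each coordinate to $[-1,1]$.

**Proposition 3.** *For every rational square matrix $W\ge0$ and rational vector $c$, there are a network and a rational $\nu>0$ with the following property. For every rational $z(0)$ with entries in $[-1,1]$, there is a run with clearance $\nu$ whose initial values $e(1)$ are rational and computable from $z(0)$, and whose alarm level $E$ is rational. If $z_1(k)=-1$ for all $k$ in (8), then $E=0$. If $z_1(k)=1$ for some $k$, then $E>0$.*

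**Proof.** The proof is given in the appendix.

We use the following result of Siegelmann and Sontag [17]. Fix a universal Turing machine. There are a rational matrix $V$, a rational vector $d$, and a computable map from binary strings $\alpha$ to rational vectors $\zeta(0)$ with entries in $[0,1]$, with the following property. If $\zeta(k+1)$ is obtained by clipping $V\zeta(k)+d$ to $[0,1]$, then $\zeta_1(k)=0$ for all $k$ when the machine does not halt on $\alpha$, and $\zeta_1(k)=1$ for some $k$ when it does.

**Theorem 1.** *There are a fixed rational system $Ax=b$, a number $B_0$, a positive integer $K$, and an algorithm that converts each binary string $\alpha$ into functions $f_i$, each a minimum of at most eight rational affine functions, with the following property. For some rational number $\rho=\rho(\alpha)$ and all integers $M\ge1$, the polytopes*
$$P_M=\{(y,x):\ y\in[0,1]\times[0,10],\ \ Ax=Mb,\ \ -MB_0\le x_i\le Mf_i(y)\ \text{ for all }i\}$$
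*satisfy the statements below, with error constants independent of $\alpha$ and $M$.*

(i) *The integer hull of $P_M$ does not depend on $\alpha$, and is obtained from the single disjunction $y_1\le0$ or $y_1\ge1$.*

(ii) *Both $P_M$ and the split cut $x_0\le0$ have Chvátal rank $\rho M+O(1)$.*

(iii) *The maximum of $x_0$ over $P_M^{(KM)}$ is $(\rho-K)M/2+O(1)$.*

(iv) *We have $\rho=2K$ if the machine does not halt on $\alpha$, and $\rho<2K$ if it does.*

*In particular, no algorithm decides from the description of $P_1$ whether $\rho=2K$.*

**Proof.** The substitution $z=2\zeta-\mathbf 1$ turns the iteration of [17] into $z\mapsto\operatorname{sat}(Vz+d')$, where $d'=V\mathbf 1+2d-\mathbf 1$. Write $V=V^+-V^-$ with $V^\pm\ge0$. By the usual doubling device, the vector $(z,-z)$ obeys (8) with
$$W=\begin{pmatrix}V^+&V^-\\V^-&V^+\end{pmatrix},\qquad c=\begin{pmatrix}d'\\-d'\end{pmatrix}.$$
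Apply Propositions 3, 2 and 1 in turn. The network, the links, $\varepsilon$, $B$ and $K$ do not depend on $\alpha$. Only the initial heights do, and these are computable. Replace $M$ by $KM$ in (4) and (5), and include the block variables in $x$. Each initial profile has at most three pieces, so (1) gives at most eight inequalities per variable. Statements (i)–(iii) follow with $\rho=K(2-\varepsilon E/2)$, and (iv) follows because $E>0$ exactly when the machine halts. $\square$

**Corollary 1.** *For the formulations in Theorem 1, no algorithm decides whether two given formulations have the same growth rate $\rho$. Moreover, no computable function of the input length bounds the denominator of $\rho$.*

**Proof.** For the first claim, compare with a fixed string on which the machine does not halt. For the second, note that distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Given such a bound $D$, computing the rank of a single $P_M$, with $M$ a sufficiently large constant multiple of $D^2$, would determine $\rho$. $\square$

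## 4. Numerical examples

We first illustrate how holding up one variable affects the rank of another. Consider the single link
$$x_0\le0.5\,x_1+0.52\,\theta+1 .$$
Give $x_1$ the initial heights $1$ and $0.95$ at stations 9 and 10. Both descend at unit speed until (T1) becomes tight at $\tau=0.45$, so that
$$g_1(9,\tau)=\theta,\qquad g_1(10,\tau)=\max\{0.95-\tau,\ \tfrac{10}{11}\theta\}.$$
At station 10, the right side of the link starts at $1.995$. It descends at speed $1.02$ until $\tau=0.45$, and then at speed $5/11+0.52<1$ until $\tau=1$.

Start $x_0$ at height $1.995$ at station 10, with $g_0(9,\cdot)=0.9\,g_0(10,\cdot)$. The link drives it down to $1.536$ at $\tau=0.45$, after which it continues at unit speed. By Proposition 1, the rank is $1.986M+O(1)$ for multiples $M$ of $K$. Without the link, it would be $1.995M+O(1)$.

For the second example, take the clock with $m=3$. Here $h=37/91$, $h'=5/91$ and $\gamma=5/37$. On the first tick,
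$$q_0=\frac{7\theta}{16}-\frac{45}{1456},\qquad q_1=\frac5{91},\qquad q_2=\frac{15}{364}-\frac{\theta}{4}.$$
At $\theta=1$, we have $(q_0,q_1,q_2)=(37,5,-19)/91$. At $\theta=5/37$, the vector $(q_1,q_2,q_3)$ is $5/37$ times this same vector. Over successive ticks, the slope $dq_0/d\theta$ cycles through
$$\tfrac7{16},\quad \tfrac14,\quad 0,\quad -\tfrac7{16},\quad -\tfrac14,\quad 0 .$$
By Propositions 1 and 2, the maximum of the variable representing $q_1$ after $t\le M$ rounds is
$$0.55\,M\Big(\theta-\varepsilon\,\frac{3q_0(\theta)+\theta}{4}\Big)+O(1),\qquad\theta=1-\frac tM .$$
Its leading term has a breakpoint at $t/M=1-(5/37)^n$ for every $n\ge1$, whereas a CG-tier coefficient has only one.

## 5. Summary and conclusions

We have constructed big-$M$ formulations whose Chvátal–Gomory closures follow a piecewise linear dynamical system to within an additive constant. This system can simulate a universal Turing machine. As a result, the exact leading coefficient of the Chvátal rank is uncomputable, even in a fixed dimension, for a fixed family of integer hulls, and for an inequality that is a single split cut. Closed forms such as those for CG-tier cuts therefore have no effective counterpart for unrestricted rounds of CG cuts that gives this coefficient as an exact fraction.

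The theorem does not preclude approximation. Indeed, in our class, the rank of $P_M$ divided by $M$ is within $O(1/M)$ of $\rho$. We have made no attempt to reduce the dimension. It would be of interest to find the smallest dimension in which undecidability occurs, and to settle the case in which $M$ multiplies the right-hand side and the column of just one binary variable.

## Appendix

Put $G_i(j,t)=Mg_i(j,t/M)$. In the proof of Proposition 1, $M$ is even and $C$ is a sufficiently large constant depending only on the links. We use doubled coordinates $X=2x$ and $S=2s$. We say that $X$ is *feasible at round $t$* if, for every link,
$$X_i\le\sum_k\lambda_kX_k+\sigma(M-t)^++M\beta.\tag{A.1}$$
By Lemma 1, every block variable satisfies $S\le(M-t)^+$ on $P_M^{(t)}$. Hence (4) implies (A.1) on $P_M^{(t)}$.

**Lemma A.1.** *For every $i$ and $t\ge1$, there is an integral profile $\varphi_{i,t}\le G_i(\cdot,t)+O(1)$ such that $(y,x_i)\in R(\varphi_{i,t})$ on $P_M^{(t)}$.*

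**Proof.** For $1\le j\le19$, let $t_j\in\{t-1,t\}$ have the parity of $j$, and define
$$\varphi_{i,t}(j)=\big\lceil G_i(j,t_j)+C\omega_i\,j(20-j)\big\rceil-(t-t_j).$$
Set the values at $0$ and $20$ to zero. These values differ by at most $2$ from those of $G_i(j,t)+C\omega_ij(20-j)$, whose second differences in $j$ are at most $-2C\omega_i$. Thus $\varphi_{i,t}$ is concave for large $C$. Also $\varphi_{i,1}\ge G_i(\cdot,0)$, which starts an induction on $t$.

Assume the claim for $t$ and all variables. If $j\equiv t\pmod 2$, then $\varphi_{i,t}(j)-\varphi_{i,t+1}(j)=1$. Otherwise, this difference is at most $\lceil\Delta\rceil-1$, where
$$\Delta=G_i(j,t-1)-G_i(j,t+1)\le20/9.$$
The difference is therefore always at most $2$. It equals $2$ only when $j\equiv t+1\pmod 2$ and $\Delta>2$, so never at two consecutive integers.

If $\Delta>2$, the speed exceeds one on a subset of $[t-1,t+1]$ of positive measure. Hence $j\in\{9,10\}$, and by (T3), some link with head $i$ is tight at station $j$ at some time in this interval. For that link,
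$$\varphi_{i,t}(j)-\sum_k\lambda_k\varphi_{k,t}(j)-\sigma(M-t)^+-M\beta\ \ge\ 99\,C\Big(\omega_i-\sum_k\lambda_k\omega_k\Big)-O(1),$$
where the last term is independent of $C$. By (3), this is positive for large $C$. A point of $P_M^{(t)}$ with $y=(1/2,j/2)$ satisfies (A.1) and $X_k\le\varphi_{k,t}(j)$ for all $k$. It therefore has $X_i<\varphi_{i,t}(j)$, so the $j$th peak is avoided. Lemma 1 completes the induction. $\square$

For the opposite bound, let $0\le t\le M$ and $j\in\{9,10\}$, and put
$$u_i(j,t)=\lfloor G_i(j,t)-C\omega_i\rfloor .$$
These numbers are nonincreasing in $t$. By (T2) and (3), the vector $u(j,t)$ is feasible at round $t$ when $C$ is large. This remains so if we round down to even integers instead. Furthermore, for $t<M$,
$$u_i(j,t+1)=u_i(j,t)\quad\Longrightarrow\quad u_i(j,t+1)\le\mu_j\,u_i(j',t+1).\tag{A.2}$$
Indeed, the hypothesis forces an average speed below one on $[t,t+1]$, so (T1) is tight at some time in this interval. Hence $G_i(j,t+1)\le\mu_jG_i(j',t+1)+2$, and (A.2) follows once $(1-\mu_j)C\omega_i\ge3$.

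An integer vector $X$ that is feasible at round $t$ has a *completion at round $t$*. In each block, set all the $S$ except the first to $M-t$, and determine the first from (4). The first is then an integer not exceeding $M-t$. All completions used below, and the point $v^0$ in the proof of Proposition 1, have coordinates $O(M)$ with a constant independent of $B$. Fix $B$ so large that their doubled coordinates are at least $-BM+NM$.

Let $\mathcal S_t$ be the set of points $(1/2,\ j/2,\ X/2,\ S/2)$ satisfying (4), where $j\in\{9,10\}$, the vectors $X$ and $S$ are integral, and
$$X\le u(j,t),\qquad S\le M-t,\qquad X,S\ge-BM+Nt .$$

**Lemma A.2.** *We have $\mathcal S_t\subseteq P_M^{(t)}$ for $0\le t\le M$.*

**Proof.** The case $t=0$ follows from (5). Assume the claim for some $t<M$. Since $\mathcal S_{t+1}\subseteq\mathcal S_t$, we need only check the new cuts. Suppose that a CG cut $f\le0$ for $P_M^{(t)}$ is violated by a point $v\in\mathcal S_{t+1}$, with station $j$ and doubled coordinates $X,S$. On $\mathcal S_t$, the function $f$ takes half-integer values below one. Thus $f(v)=1/2$, and $v$ maximizes $f$ over $\mathcal S_t$.

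Starting from $v$, raising one $S$ by one and lowering another in the same block by one gives a point of $\mathcal S_t$. Hence $f$ has equal coefficients within each block. Using (4) to eliminate the blocks, we may write $f$, on the solutions of (4), as $\pi x$ plus an affine function of $y$.

Next, lower some $X_k$ by one. The doubled right side of each equation (4) changes by an integer between $-N$ and $N\lambda_k\le N\sigma$. An increase can be absorbed by raising that many members of the block by one, and a decrease by lowering one member. The resulting point lies in $\mathcal S_t$. It follows that $\pi\ge0$.

The completion of $u(j,t)$ at round $t$, placed at station $j$, also lies in $\mathcal S_t$. Therefore
$$\pi X\le\pi u(j,t+1)\le\pi u(j,t)\le\pi X .$$
So (A.2) applies to every $i$ with $\pi_i>0$, and gives $\pi X\le\mu_j\,\pi u(j',t+1)$.

Let $v'\in\mathcal S_{t+1}$ be the completion of $u(j',t+1)$ at round $t+1$, placed at station $j'$. Let $o$ be the completion of $X=0$ at round $M$, placed at $y=(1/2,0)$ if $j=9$, and at $y=(1/2,10)$ if $j=10$. The point $o$ is the midpoint of two integer points of $P_M$, so $f(o)\le0$. The point $\mu_jv'+(1-\mu_j)o$ has the same $y$-coordinates as $v$, and its value of $\pi x$ is at least as large. Consequently,
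$$\tfrac12=f(v)\le\mu_jf(v')+(1-\mu_j)f(o)\le\mu_j/2,$$
which is a contradiction. $\square$

**Proof of Proposition 1.** Let $T_M$ be defined by $y\in[0,1]\times[0,10]$, the equations (4), and $-BM/2\le x,s\le0$. This is the product of the rectangle with $M$ times a fixed rational polytope. It is therefore integral whenever $M$ is a multiple of a suitable even $K$. It has the same faces $y_1=0$ and $y_1=1$ as $P_M$, and is their convex hull. This proves (i). Part (ii) is immediate for $t=0$, and otherwise follows from Lemmas A.1 and A.2.

For (iii), all heights vanish at $t=\lceil\rho M\rceil$. By Lemma A.1, every $(y,x_i)$ then lies in $R(k\chi)$ for some integer $k=O(1)$. After $k$ further rounds we have $x\le0$, and $s\le0$ already holds. The closure is now $T_M$, so the rank is at most $\rho M+O(1)$.

For the lower bound, round $u(10,M)$ down to even integers and complete it at round $M$. By Lemma A.2, this gives a point $(1/2,v^*)\in P_M^{(M)}$ with $v^*$ integral. All its $x$- and $s$-coordinates are nonpositive except $x_0=k^*/2$, where $k^*=(\rho-1)M-O(1)$ is even. We may assume $k^*>0$, since otherwise $M=O(1)$.

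Let $\eta$ be the integer vector that raises $x_0$ by one and raises by $N$ the first block variable of each link with head $0$. Since $x_0$ appears on the right of no link, moving along $\eta$ preserves (4). Put $v^0=v^*-(k^*/2)\eta$. Then $(0,v^0)$ and $(1,v^0)$ are integer points of $P_M$.

We finish with the classical triangle argument. Let $a_k=(1/2,\ v^0+k\eta/2)$, and suppose that $a_k\in P_M^{(t)}$ with $k\ge2$. By convexity, $a_{k-1}\in P_M^{(t)}$. If a CG cut $f\le0$ removed $a_{k-1}$, then $f(a_{k-1})\ge1/2$ and $f(a_0)\le0$. Thus $f$ would increase along $\eta$, by at least $1/2$ per step, giving the contradiction $f(a_k)\ge1$. Hence $a_{k-1}\in P_M^{(t+1)}$. It follows that $a_1$, which has $x_0=1/2$, survives $M+k^*-1$ rounds. The rank of $x_0\le0$ is therefore at least $M+k^*=\rho M-O(1)$. $\square$

**Proof of Proposition 3.** Let $D=1+\max_i\big(\sum_kW_{ik}+|c_i|\big)$. Take the clock of Lemma 2 with $m$ so large that $h\ge0.9$ and $2^m\ge16D$. Put
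$$\Gamma=\gamma^{-m}\ge16D,\qquad\delta=(3/4)^{m-1}h'\le\tfrac14,\qquad\kappa=\frac{\delta}{10D}.$$
Add two vectors of variables $r$ and $r'$, each of the same length as $z$. Give $r_i$ the floors
$$-\kappa\theta\qquad\text{and}\qquad F_i=\frac{q_0-h\theta}{4}+\frac{(Wr'+\kappa\theta c)_i}{\Gamma},$$
and the ceilings
$$-\frac{\kappa\theta}{2}\qquad\text{and}\qquad H=\frac{q_1+h'\theta}{4}+\kappa\theta .$$
The forms of $r'_i$ are the same, with $r$ in place of $r'$ and $q_m,q_{m+1}$ in place of $q_0,q_1$. The weights in each of these forms total at most $1/4+1/16$. The alarms are $r_1$ and $r_1'$.

*Definition of the run.* A *cycle* of $r$ starts at $\theta=T=\Gamma^{-k}$ for even $k$, and lasts $2m$ ticks, which we number $1,\dots,2m$. The cycles of $r'$ start at odd $k$. We describe a cycle of $r$; the description for $r'$ is symmetric. We shall maintain the condition
$$r'(T)=\kappa T\,z(k),\qquad r(T)=v:=\frac{\kappa T}{\Gamma}\big(Wz(k)+c\big).\tag{A.3}$$
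Observe that $v_i=F_i(T)$, because $q_0(T)=hT$, and that $|v_i|\le D\kappa T/\Gamma\le\kappa T/16$.

By (7), $q_1$ does not rise during ticks $1,\dots,m+1$, so $H$ falls throughout these ticks. The ratio $H/\theta$ is at least $\kappa$ on ticks $1,\dots,m$, with equality at the end of tick $m$. During tick $m+1$, it falls to $\kappa-(h-h')/4<-\kappa/2$. Let $\theta^*$ be the point of this tick at which $H=-\kappa\theta/2$. Define
$$
r_i=\begin{cases}
\max\{-\kappa\theta,\ \min\{v_i,H\}\}&\text{from }T\text{ to }\theta^*,\\
\max\{-\kappa\theta,\ r_i(\theta^*)\}&\text{from }\theta^*\text{ to the end of tick }2m-1,\\
\max\{-\kappa\theta,\ r_i(\theta^*),\ F_i\}&\text{on tick }2m.
\end{cases}\tag{A.4}
$$
At $\theta=1$, we impose (A.3) with $k=0$. The vector $r'$ then starts at tick $m+1$ of a cycle, with $\kappa z(0)$ in the role of $v$.

Tick $2m$ for $r$ is tick $m$ for $r'$, where the first line of (A.4) applies. Hence the definition is not circular. The slopes in that line are at most one in absolute value, and $q_0$ is constant on tick $2m$. Consequently, $F_i$ rises throughout tick $2m$, at a rate within $1/16$ of $h/4$.

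*The iteration.* At the end of tick $m$, we have $\theta=T/\Gamma$ and $H=\kappa\theta$. Thus
$$r=\kappa\theta\operatorname{sat}\big(v/(\kappa\theta)\big)=\kappa\theta\,z(k+1).$$
At the end of tick $2m$, the same calculation for $r'$ bounds its entries by $\kappa\theta$ in absolute value, so $|F_i|\le\kappa\theta/16$. Since $r_i(\theta^*)\le-\kappa\theta^*/2\le-\kappa\theta/2$, we then have $r_i=F_i$. These two facts and their symmetric versions propagate (A.3), with $r$ and $r'$ exchanged each time $k$ increases by one.

We also have
$$-\kappa\theta\le r_i\le D\kappa\theta\tag{A.5}$$
at all times, and likewise for $r'$. On ticks $1,\dots,m$, this follows from $|v_i|\le D\kappa T/\Gamma$. From there to $\theta^*$, it follows from $H\le\kappa\theta$. Thereafter, $r_i$ is negative or at most the final value of $F_i$.

*Clearance.* The ceiling of $q_0$ is at most $q_0+\theta/2$. Since $q_1\ge(3q_0-\theta)/4\ge q_0-\theta/2$, this ceiling is at most $q_1+\theta$. Both $r'$ and its ceilings are at most $\theta$. Hence, whether evaluated at the variables or at their ceilings,
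$$F_i\le\frac{q_1+(1-h)\theta}{4}+\frac{\theta}{16}\le H-\kappa\theta,\tag{A.6}$$
where we used $h\ge0.9$ and $h'\ge0.425$. The floor $-\kappa\theta$ lies $\kappa\theta/2$ below the first ceiling form. Thus (R3) holds with $\nu=\kappa/2$. Moreover, (A.4) and (A.6) show that $r_i$ never exceeds the larger of its two ceiling forms.

*The floor $F_i$ before tick $2m$.* On tick 1, formula (7) gives $q_0-h\theta=-\delta(T-\theta)$. During this tick, each entry of $r'$ can rise only along $-\kappa\theta$, so $r'(\theta)\le r'(T)+\kappa(T-\theta)\mathbf 1$. Therefore
$$F_i-v_i\le\Big(-\frac\delta4+\frac{D\kappa}{\Gamma}\Big)(T-\theta)\le0 .$$
Together with (A.6), this gives $F_i\le r_i$ on tick 1.

The difference $h-q_0/\theta$ equals $\delta(1/\gamma-1)\ge\delta$ at the end of tick 1, and equals $h-h'\ge\delta$ at the end of tick $2m-1$. Between these times it first rises and then falls, so it is at least $\delta$ throughout. By (A.5),
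$$F_i\le\Big(-\frac\delta4+\frac{D^2\kappa}{\Gamma}\Big)\theta<-\kappa\theta\qquad\text{on ticks }2,\dots,2m-1.$$
This completes (R1), and shows that (A.4) is continuous at the start of tick $2m$.

It is now evident from (A.4) that $r_i$ is 1-Lipschitz, rises only along a floor, and falls only along $H$ while $H$ is its larger ceiling form. By (A.5), it tends to zero with $\theta$. We have therefore defined a run.

*The alarm level.* If $z_1(k)=-1$ for all $k$, then $v_1<0$ in every cycle, so (A.4) keeps both alarms negative for $\theta>0$. Hence $E=0$. If $z_1(k)=1$ for some $k$, then one alarm equals $\kappa\Gamma^{-k}>0$ at $\theta=\Gamma^{-k}$. In this case, (A.5) shows that the maximum $E$ is attained within finitely many ticks. On these ticks the run is piecewise linear with rational data, so $E$ is rational. $\square$
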